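# Erasure by Gating: How Many Memories Survive Context-Gate Inhibition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-gated associative memory sharpens retrieval by coupling a modern Hopfield network to a layer of mutually inhibiting gates. We ask whether this coupling can destroy memories that the ungated network stores, and how many. Let $\alpha$ be the inhibition strength and $\lambda$ the coupling. We determine the exact boundary of the region in which every memory of every bank survives. This region contains all couplings precisely when $\alpha\le 4/5$, although the gate is stable for all $\alpha<1$. Closer to criticality, the worst-case surviving fraction is $\exp(-\Theta(\Lambda^{1/3}))$, where $\Lambda=\min(1,\lambda)/(1-\alpha)$, with constants independent of the number and dimension of the memories. For $N$ random memories in dimension $d<N$, a near-critical gate erases almost all of them or almost none, with a sharp threshold at $N-d=2\ln N$. Finally, one explicit context restores every memory at once.

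## 1 Introduction

A modern Hopfield network (MHN) stores any finite set of distinct unit vectors once its temperature is low enough [1]. Choraria, Gerogiannis, Jayaraman, Mani and Varshney [2] attach one gate neuron to each memory. The gates receive a context, inhibit one another in proportion to memory similarity, and exchange signals with the retrieval layer. Their Theorem 3.1 shows that a positive contrast between the target's gate and its competitors improves retrieval. Their Theorem 3.4 shows that retrieval feeds back on itself through the inverse of the gate operator.

These results leave open the *sign* of the contrast that the feedback creates. When the network holds memory $i$, it excites only gate $i$. Yet once inhibition has settled, another gate may be the most active one, and it can pull retrieval away. A stored memory then ceases to be an attractor, with no noise in the query and no misleading context. We call this *erasure* and prove three results about it.

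1. **The Exact Safe Region.** We compute the worst retrieval gap over all memory banks. No erasure occurs for $\alpha\le4/5$. For $4/5<\alpha<1$, erasure begins at an explicit coupling $\lambda_*(\alpha)$.
2. **A Cube-Root Law.** At least a fraction $\exp(-C\Lambda^{1/3})$ of the memories always survives. Conversely, there are banks of $\exp(c\Lambda^{1/3})$ linearly independent memories with a single survivor, and no temperature rescues the others.
3. **A Redundancy Threshold.** Random banks with $1\le N-d\le(2-\delta)\ln N$ lose almost every memory near criticality. Those with $N-d\ge(2+\delta)\ln N$ keep almost every memory throughout the stable range. Storing slightly more memories therefore prevents the loss.

## 2 Related Work

**Softmax Fixed Points.** The uniqueness theorem of [2] concerns weak coupling. Wang [3] gives a sharp spectral threshold for uniqueness in affine softmax systems, and Schimmenti and Ciarchi [4] study bifurcations of MHN equilibria. We instead ask which stored patterns remain attractors, uniformly over the interactions that a gate can produce. Our survival criterion is the separation of Ramsauer et al. [1], applied to that interaction.

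**Unequal Norms.** It is known that long vectors take softmax probability from short ones [5]. For MHNs with $N$ Gaussian patterns in dimension $k$, Lucibello and Mézard [6] found the low-temperature threshold $\ln N=k/2$ for a typical pattern, and the sufficient condition $\ln N<(k\ln2)/4$ for all patterns. The constants in Theorem 3.5 are theirs. What is new there is that they govern *unit-norm* memories under gating, with the redundancy $N-d$ in place of the dimension.

**Inverse Gram Matrices.** The pseudo-inverse rule uses an inverse Gram matrix to remove crosstalk [7]. In [2], a regularized inverse acts directly on retrieval probabilities. The inverse of a symmetric, strictly diagonally dominant matrix has its row maxima in modulus on the diagonal [8]. This excludes erasure, but for arbitrary banks it applies only when $\alpha<1/(N-1)$. We replace that condition by the optimal $\alpha\le4/5$. We know of no earlier estimate of the surviving fraction.

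## 3 Theory

### 3.1 Construction

A *bank* is a matrix $Z=[\zeta^1,\dots,\zeta^N]\in\mathbb R^{d\times N}$ with distinct unit columns. As in [2], let
$$G=Z^\top Z,\qquad A=(1-\alpha)I+\alpha G,\qquad \alpha\ge0.$$
We work in the subcritical regime, where the smallest eigenvalue $\eta$ of $A$ is positive. Since $\eta\ge1-\alpha$, this includes every $\alpha<1$. We write $B=A^{-1}$ and $\varepsilon=1-\alpha$.

A fixed context supplies a gate input $u\in\mathbb R^N$. For $\lambda,\beta>0$ and arbitrary positive time constants, the gate, retrieval and query layers of [2] evolve by
$$\tau_s\dot s=u-As+\lambda p,\qquad \tau_r\dot r=\lambda s+Z^\top q-r,\qquad \tau_q\dot q=Zp-q,\tag{1}$$
where $p=\operatorname{softmax}(\beta r)$. Equilibria correspond to solutions of
$$p=\operatorname{softmax}\big(\beta(\lambda Bu+Kp)\big),\qquad K=G+\lambda^2B.\tag{2}$$
Unless stated otherwise, $u=0$, so the context favors no memory.

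**Definition 3.1.** For $i\ne j$, the *gap* is
$$\Delta_{ij}=K_{ii}-K_{ij}=1-G_{ij}+\lambda^2(B_{ii}-B_{ij}).$$
Memory $i$ *survives* if $\Delta_{ij}>0$ for all $j\neq i$. It is *erased* if $\Delta_{ij}<0$ for some $j$, and *strongly erased* if $-\Delta_{ij}\ge\frac14(\Delta_{ij}+\Delta_{ji})$ for some $j$.

Since $K\succ0$, strong erasure implies erasure, and a maximizer of $K_{ii}$ always survives. These terms have the following dynamical meaning, with stability understood in the sense of Lyapunov.

**Proposition 3.2.**

(i) *If $i$ survives, then for all large $\beta$ there is an asymptotically stable equilibrium with $p_i\to1$ as $\beta\to\infty$.*

(ii) *If $i$ is erased, there is $\delta>0$ such that no equilibrium, at any $\beta$, has $p_i\ge1-\delta$. This remains true if $q$ is clamped at $\zeta^i$, or $u=te_i$ for any $t\ge0$, or both.*

(iii) *If each memory survives or is erased, then for large $\beta$ the equilibria in (i) are the only stable ones.*

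(iv) *If $i$ is strongly erased, then $p_i<2/3$ at every stable equilibrium, for every $\beta$.*

The proof is in Appendix A.1. By (ii), even a perfect query combined with a context addressed to the correct gate cannot recover an erased memory.

### 3.2 Analysis

We first determine when erasure is possible. For $0<\alpha<1$ and $g\in[-1,1]$, define
$$f_\alpha(g)=\frac{1}{2(1-\alpha)(1-\alpha g)}\left[2-\alpha-\alpha g-\alpha\sqrt{\frac{2(1-g)(1-\alpha g^2)}{1+\alpha g}}\right].$$

**Theorem 3.3 (Safe Region).** *Let $0<\alpha<1$. The infimum of $\Delta_{ij}$ over all banks and pairs is*
$$\min_{-1\le g\le1}\{1-g+\lambda^2f_\alpha(g)\},$$
*and it is approached by banks in $\mathbb R^2$. Consequently:*

(i) *If $\alpha\le4/5$, every memory of every bank survives, for every $\lambda$.*

(ii) *If $\alpha>4/5$, then*
$$\lambda_*(\alpha)^2=\inf_{g:\,f_\alpha(g)<0}\frac{1-g}{-f_\alpha(g)}$$
*is positive and finite. All memories survive for $\lambda<\lambda_*(\alpha)$, and some bank has an erased memory for each $\lambda>\lambda_*(\alpha)$.*

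The proof, in Appendix A.2, reduces the influence of all other memories on a pair to a $2\times2$ matrix inequality.

Outside the safe region, a memory can be displaced by another that is itself displaced. The losses form trees rooted at the survivors. Our main result determines how large these trees can be.

**Theorem 3.4 (Cube-Root Law).** *There are absolute constants $c,C,\Lambda_0>0$ with the following properties. Let $0<\alpha<1$, $\lambda>0$ and $\Lambda=\min(1,\lambda)/(1-\alpha)$.*

(i) *In every bank, at least $N\exp(-C\Lambda^{1/3})$ memories survive. More generally, this holds at every subcritical $\alpha$ with $\min(1,\lambda)/\eta$ in place of $\Lambda$.*

(ii) *If $\Lambda\ge\Lambda_0$, there is a bank of $N\ge\exp(c\Lambda^{1/3})$ linearly independent memories in which all but one are strongly erased. If $\lambda\ge1$, it can be chosen with $|G_{ij}|\le C\Lambda^{-1/3}$ for all $i\ne j$.*

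Thus the worst-case surviving fraction is $\exp(-\Theta(\Lambda^{1/3}))$, uniformly in both parameters. At low temperature, the network in (ii) has exactly one stable equilibrium, while the same bank without the gate stores all $N$ memories.

The proofs are in Appendices A.3 and A.4. To see informally where the exponent comes from, take $\lambda=1$ and regard $B$ as a Gram matrix. Each displacement joins two vectors at distance at least one, and their squared norms differ by at least their squared distance. A vector of length $m$ needs about $m$ unit steps to turn through a right angle. The vectors along this turn create an eigenvalue of order $m^3$, which cannot exceed $\Lambda$. A squared norm of $m^2$ pays for $m^2$ steps, or $m$ turns, and the tree can branch once per turn.

We next turn to typical banks. Suppose $G\neq I$, and let $P_{\min}$ project onto the lowest eigenspace of $G$. As $\alpha$ increases to its critical value, $\eta B\to P_{\min}$. Hence memory $i$ is eventually erased whenever
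$$(P_{\min})_{ij}>(P_{\min})_{ii}\quad\text{for some }j.\tag{3}$$
For example, if this eigenspace is spanned by one vector with distinct nonzero entries, at most two memories survive. For random banks with $N>d$, the critical value is $1$ and the eigenspace has dimension $N-d$.

**Theorem 3.5 (Redundancy Threshold).** *Let the memories be independent and uniform on the sphere, with $N\to\infty$, $\ln N=o(d)$ and $k=N-d\ge1$. Fix $\delta>0$. The following hold with probability tending to one.*

(i) *If $k\le(2-\delta)\ln N$, then for every $\lambda>0$, all but $o(N)$ memories are erased once $\alpha<1$ is close enough to $1$.*

(ii) *If $k\ge(2+\delta)\ln N$, all but $o(N)$ memories survive simultaneously for all $\alpha\in[0,1)$ and $\lambda>0$. If $k\ge(4+\delta)\log_2N$, all $N$ memories do.*

The proof is in Appendix A.5. Near criticality, the gaps behave like those of an MHN with $N$ Gaussian patterns in only $k$ dimensions.

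### 3.3 Examples

**The Boundary.** Evaluating Theorem 3.3 gives $\lambda_*(0.9)\approx1.07$ and $\lambda_*(0.99)\approx0.094$. Erasure therefore does not require large coupling.

**One Memory Erases a Basis.** Store the orthonormal vectors $e_1,\dots,e_d$, and add $\zeta^0=-d^{-1/2}\sum_ie_i$. With $x=\alpha/\sqrt d$, block inversion gives
$$\Delta_{i0}=1+\frac1{\sqrt d}+\lambda^2\left(1-\frac{x(1-x)}{1-\alpha^2}\right),\qquad 1\le i\le d.$$
For $d=400$, $\alpha=0.99$ and $\lambda=1$, this is about $-0.31$. One added pattern erases all 400 memories, although its overlap with each is only $-0.05$.

## 4 Connection to Transformers

In [2], the bank is a language model's unembedding matrix, so $N\gg d$. The experiments there use $\alpha=0$ and are unaffected by our results. If the embeddings are normalized and inhibition is switched on, the next result identifies the tokens at risk and gives a remedy.

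**Proposition 4.1.** *Let $0<\alpha<1$.*

(i) *A memory that does not survive has ridge leverage score [9]*
$$\ell_i=\big[G(G+\tfrac{1-\alpha}{\alpha}I)^{-1}\big]_{ii}\ge\tfrac12.$$
*In particular, fewer than $2d$ memories fail to survive.*

(ii) *Under the single context input $u^\circ=-\frac\lambda2A\,(B_{11},\dots,B_{NN})^\top$, every memory has an asymptotically stable equilibrium with $p_i\to1$ as $\beta\to\infty$.*

The proof is in Appendix A.6. The example in Section 3.3 shows that the count in (i) is optimal within a factor of two. Part (ii) is the familiar half-squared-norm correction that turns inner products into Euclidean distances, supplied here through the gate.

## 5 Discussion

Stability of the gate does not guarantee that stored memories remain stable. The gate is stable for every bank when $\alpha<1$, but it preserves every memory at every coupling only when $\alpha\le4/5$. Near criticality, the worst-case loss follows a cube-root law, and the typical loss depends on the redundancy of the bank.

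**Limitations and Future Work.** Theorem 3.4 determines the exponent but not its leading constant, and its construction needs large $\Lambda$. Survival is a low-temperature property and gives no estimate of basin size. Erasure is defined at zero context, and Proposition 4.1 shows that other contexts can undo it. Theorem 3.5(i) does not quantify how close $\alpha$ must be to $1$. We have not tested the results on trained models.

## A Theoretical Proofs

### A.1 Proof of Proposition 3.2

Put $x=(s,q)$, $H=\operatorname{diag}(A,I)$, $T=\operatorname{diag}(\tau_sI,\tau_qI)$ and $J=\binom{\lambda I}{Z}$. For $u=0$, (1) reads
$$T\dot x=-Hx+Jp,\qquad \tau_r\dot r=J^\top x-r.$$
The derivative of $p$ with respect to $r$ is $\Sigma=\beta(\operatorname{diag}p-pp^\top)$. We claim that every stable equilibrium satisfies
$$\|\Sigma^{1/2}K\Sigma^{1/2}\|\le1.\tag{4}$$
For $z\ge0$, let $K(z)=J^\top(H+zT)^{-1}J$, so that $0\preceq K(z)\preceq K(0)=K$. If (4) fails, continuity gives $z>0$ with $\|\Sigma^{1/2}K(z)\Sigma^{1/2}\|=1+\tau_rz$. Then $K(z)\Sigma w=(1+\tau_rz)w$ for some $w\neq0$. The vector $((H+zT)^{-1}J\Sigma w,\,w)$ is an eigenvector of the Jacobian with eigenvalue $z>0$, which contradicts stability.

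**(i)** For small $\delta,\gamma>0$, on the part of the simplex where $p_i\ge1-\delta$ we have $(Kp)_i-(Kp)_j\ge\gamma$ for all $j\neq i$. There the map (2) takes values within $O(e^{-\beta\gamma})$ of $e_i$ and has derivative $O(\beta e^{-\beta\gamma})$. For large $\beta$ it is a contraction of this set, with a unique fixed point. At that point $\Sigma\to0$. The Jacobian thus tends to a block-triangular matrix with diagonal blocks $-T^{-1}H$ and $-I/\tau_r$, all of whose eigenvalues are negative.

**(ii)** Choose $j$ with $\Delta_{ij}<0$. Then $B_{ij}>B_{ii}$. At equilibrium, with $q$ free or clamped at $\zeta^i$,
$$r_j-r_i=-\Delta_{ij}+\lambda t(B_{ij}-B_{ii})+O(1-p_i),$$
where the implied constant is independent of $\beta$ and $t$. If $p_i$ is close enough to $1$, this gives $p_j>p_i$, a contradiction.

**(iii)** Since $K\succ0$, (4) gives $p_k(1-p_k)=O(1/\beta)$ for all $k$. So for large $\beta$ every stable $p$ is close to some $e_i$. By (ii), memory $i$ survives, and the uniqueness in (i) applies.

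**(iv)** Take vectors $a_k$ with Gram matrix $K$, and let $\bar a=\sum_kp_ka_k$. By (4), their covariance under $p$ is at most $I/\beta$. Put $\ell=\|a_i-\bar a\|$ and $z=(1-p_i)/p_i$. The variance in the direction of $a_i-\bar a$ is at least
$$p_i\ell^2+\frac{p_i^2\ell^2}{1-p_i}=\frac{\ell^2}{z},$$
so $\beta\ell^2\le z$. Let $j$ witness strong erasure, and put $L=\|a_j-a_i\|$. Then $\langle a_j-a_i,a_i\rangle\ge L^2/4$, and
$$\ln\frac{p_j}{p_i}=\beta\langle a_j-a_i,\bar a\rangle\ge\beta\Big(\frac{L^2}4-L\ell\Big)\ge-\beta\ell^2\ge-z.$$
Hence $z\ge p_j/p_i\ge e^{-z}$. This forces $z>1/2$, that is, $p_i<2/3$. ∎

### A.2 Proof of Theorem 3.3

**Lower bound.** Fix $i\ne j$ and $g=G_{ij}$. The principal blocks $A_2,B_2$ of $A,B$ on $\{i,j\}$ satisfy
$$A_2^{-1}\preceq B_2\preceq\varepsilon^{-1}I.$$
In the basis $e_\pm=(e_i\pm e_j)/\sqrt2$, the matrix $A_2$ is diagonal with entries $1\pm\alpha g$. Therefore $B_2=A_2^{-1}+R^{1/2}XR^{1/2}$ for some $0\preceq X\preceq I$, where
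$$R=\operatorname{diag}(R_+,R_-),\qquad R_\pm=\frac1\varepsilon-\frac1{1\pm\alpha g}=\frac{\alpha(1\pm g)}{\varepsilon(1\pm\alpha g)}.$$
It follows that
$$B_{ii}-B_{ij}=(e_++e_-)^\top B_2e_-=\frac1{1-\alpha g}+\operatorname{tr}(XW),\qquad W=\begin{pmatrix}0&\frac12\sqrt{R_+R_-}\\ \frac12\sqrt{R_+R_-}&R_-\end{pmatrix}.$$
Since $\det W\le0$, the minimum of $\operatorname{tr}(XW)$ is the lower eigenvalue of $W$, attained at a rank-one projector $X_*$. Thus
$$B_{ii}-B_{ij}\ge\frac12\left[\frac1\varepsilon+\frac1{1-\alpha g}-\sqrt{R_-(R_-+R_+)}\right]=f_\alpha(g).\tag{5}$$

**Attainment.** Let $|g|<1$, and let $Z_2$ be a $2\times2$ matrix with unit columns of overlap $g$. Put $B_*=A_2^{-1}+R^{1/2}X_*R^{1/2}$, written in the basis $e_i,e_j$. Define a symmetric matrix $M$ by
$$B_*^{-1}=\varepsilon I+\alpha Z_2^\top MZ_2.$$
Both $B_*-A_2^{-1}$ and $\varepsilon^{-1}I-B_*$ are singular, so both $I-M$ and $M$ are singular. Hence $M=I-\omega\omega^\top$ for a unit vector $\omega\in\mathbb R^2$.

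Add $n$ copies of $\omega$ to $Z_2$. The Schur complement formula gives
$$B_2^{-1}=\varepsilon I+\alpha Z_2^\top\Big(I+\frac{\alpha n}\varepsilon\omega\omega^\top\Big)^{-1}Z_2\longrightarrow B_*^{-1}\qquad(n\to\infty).$$
An arbitrarily small perturbation makes the memories distinct. Continuity in $g$ now gives the stated infimum.

**Sign.** Taking the difference of squares in (5), $f_\alpha(g)$ has the sign of
$$\frac4{\varepsilon(1-\alpha g)}-R_+R_-=\frac{(\alpha g+2\varepsilon)^2+\alpha(4-5\alpha)}{\varepsilon^2(1-\alpha^2g^2)}.$$
This is nonnegative for $\alpha\le4/5$. For $\alpha>4/5$, it is negative at $g=-2\varepsilon/\alpha\in(-\frac12,0)$. Together with $f_\alpha(1)=1/\varepsilon>0$, this proves (i) and (ii). ∎

### A.3 Proof of Theorem 3.4(i)

Put $\sigma=\max(1,1/\lambda)$. In this subsection $\Lambda=1/(\sigma\eta)$, which gives the more general statement.

**Lemma A.1 (Cost of a Displacement).** *Suppose $\Delta_{ij}\le0$, and let $w=e_i-e_j$. Then*
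$$B_{jj}-B_{ii}\ge\max(\sigma,\,w^\top Bw),\qquad B_{ij}\ge\sigma/4.$$

*Proof.* Let $g=G_{ij}$, $h=1-g$ and $a=1-\alpha g$. Since $A\succ0$ has unit diagonal, $0<a<2$. The hypothesis says that $B_{ij}-B_{ii}\ge h/\lambda^2$.

Cauchy–Schwarz gives $(x^\top w)^2\le(x^\top Bx)(w^\top Aw)=2a\,x^\top Bx$. Taking $x=w$ and $x=e_i$ yields $w^\top Bw\ge2/a$ and $B_{ii}\ge1/(2a)$. With $\kappa=2/a+2h/\lambda^2$, we obtain
$$B_{jj}-B_{ii}=w^\top Bw+2(B_{ij}-B_{ii})\ge\max(\kappa,\,w^\top Bw),\qquad B_{ij}\ge\kappa/4.$$

It remains to show that $\kappa\ge\sigma$. Clearly $\kappa>1$. Also $2/a\le B_{jj}\le1/\eta$, so $\eta\le a/2$. If $g\ge0$, then $a=h+(1-\alpha)g\le h+\eta$, so $h\ge a/2$. If $g<0$, then $h>1>a/2$. In either case $\kappa\ge2/a+a/\lambda^2\ge1/\lambda$. ∎

**Lemma A.2 (Tree Bound).** *Let the vertices of a finite rooted tree carry vectors $y_k$ whose Gram matrix is at most $\Lambda I$. Put $v_k=\|y_k\|^2$. Suppose that whenever $k$ is a child of $a$,*
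$$v_a-v_k\ge\max(1,\|y_a-y_k\|^2),\qquad\langle y_a,y_k\rangle\ge\tfrac14.$$
*Then the tree has at most $\exp(C\Lambda^{1/3})$ vertices, for an absolute constant $C$.*

*Proof.* Assume the tree has an edge. Every non-leaf $a$ satisfies $1\le v_a\le\Lambda$. The inequality $\sum_k\langle y_k,y_a\rangle^2\le\Lambda v_a$ has two consequences for such a vertex. It has at most $16\Lambda^2$ children, and
$$\#\{k:\|y_k-y_a\|\le\tfrac12\sqrt{v_a}\}\le4\Lambda/v_a,\tag{6}$$
since each vertex counted has $\langle y_k,y_a\rangle\ge v_a/2$.

**Cells and exits.** The *cell* of $a$ consists of $a$ and those descendants whose entire path from $a$ stays within distance $\sqrt{v_a}/6$ of $y_a$. Let $\omega_a$ be its size. Then $\omega_a\le4\Lambda$ for every vertex.

An *exit* of $a$ is a vertex outside this cell whose parent is inside it. The subtree at $a$ is the disjoint union of the cell and the subtrees at its exits.

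Let $k$ be an exit, and let $\delta=v_a-v_k$ be its *drop*. The path from $a$ to $k$ has at most $\omega_a$ edges, with individual drops $\delta_t\ge1$. Hence
$$\tfrac16\sqrt{v_a}\le\|y_k-y_a\|\le\sum_t\sqrt{\delta_t}\le\min(\delta,\sqrt{\omega_a\delta}),$$
which gives
$$\delta\ge\frac{\sqrt{v_a}}6,\qquad\omega_a\ge\frac{v_a}{36\,\delta}.\tag{7}$$

Call the exit *gentle* if $\delta\le v_a/36$, and *steep* otherwise. The last edge to a gentle exit has length at most $\sqrt{v_a}/6$. The exit's own cell therefore lies within $3\sqrt{v_a}/6$ of $y_a$. These cells are disjoint, so (6) yields
$$\omega_a+\sum_{k\text{ gentle}}\omega_k\le4\Lambda/v_a.\tag{8}$$

**Recursion.** Write the size of the subtree at $a$ as $\omega_aR_a$. Then $R_a\ge1$, with equality if $a$ has no exit, and
$$\omega_aR_a=\Big(\omega_a+\sum_{k\text{ gentle}}\omega_kR_k\Big)+\sum_{k\text{ steep}}\omega_kR_k.$$
Suppose $a$ has an exit. One of the two terms on the right is at least half the total.

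If it is the first, choose an exit $k$ maximizing $R_k$. By (8) and (7),
$$R_a\le\frac{8\Lambda}{v_a\omega_a}R_k\le\frac{288\,\Lambda\delta}{v_a^2}R_k.\tag{9}$$
If it is the second, note that there are at most $16\Lambda^2\omega_a$ exits. So some steep exit $k$ satisfies
$$R_a\le128\Lambda^3R_k.\tag{10}$$
Starting at the root, follow the chosen exits until reaching a vertex with no exit.

**Summation.** Each step of type (10) starts from $v\ge1$ and multiplies $v$ by at most $35/36$. There are thus at most $1+36\ln\Lambda$ such steps.

For a step of type (9), use $\ln x\le\min(x,6x^{1/6})$ and $\delta\ge\sqrt{v_a}/6$ to get
$$\ln\frac{288\Lambda\delta}{v_a^2}\le\delta\,\psi(v_a),\qquad\psi(v)=288\min\big(\Lambda v^{-2},\ \Lambda^{1/6}v^{-3/4}\big).$$
Since $\psi$ is decreasing, $\delta\psi(v_a)\le\int_{v_k}^{v_a}\psi$. These intervals have disjoint interiors. Splitting at $v=\Lambda^{2/3}$ gives $\int_0^\infty\psi=1440\Lambda^{1/3}$. The logarithm of the number of vertices is therefore at most
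$$\ln(4\Lambda)+(1+36\ln\Lambda)\ln(128\Lambda^3)+1440\Lambda^{1/3}\le C\Lambda^{1/3}.\qquad∎$$

To prove the theorem, give each non-surviving memory $i$ a parent $j$ with $\Delta_{ij}\le0$. By Lemma A.1, $B_{jj}>B_{ii}$. We thus obtain a forest whose roots are exactly the survivors. Vectors with Gram matrix $B/\sigma$ satisfy the hypotheses of Lemma A.2 on each tree. Hence there are at least $N\exp(-C\Lambda^{1/3})$ roots. ∎

### A.4 Proof of Theorem 3.4(ii)

We design $B$ first and then recover the memories. The following lemma ensures that they have unit norm.

**Lemma A.3 (Diagonal Completion).** *Let $S$ be the Gram matrix of $U_1,\dots,U_N$. Suppose each $U_i$ equals $\sum_{j\ne i}c_{ij}U_j$ with $\sum_jc_{ij}^2\le\theta<1$. Then there is a diagonal matrix $D$ with entries in $[1-\theta,1]$ such that $(D+S)^{-1}$ has unit diagonal.*

*Proof.* For $M\succ0$, we have $1/(M^{-1})_{ii}=\min\{w^\top Mw:w_i=1\}$. For $M=D+S$, this equals $D_{ii}+\gamma_i(D)$, where
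$$\gamma_i(D)=\min_c\Big\{\big\|U_i-\sum_{j\ne i}c_jU_j\big\|^2+\sum_{j\ne i}D_{jj}c_j^2\Big\}.$$
On the box $[1-\theta,1]^N$, each $\gamma_i$ is continuous with values in $[0,\theta]$. Brouwer's theorem gives a fixed point of $D\mapsto\operatorname{diag}(1-\gamma_i(D))$, as required. ∎

Let $\sigma=\max(1,1/\lambda)$, so that $\Lambda=1/(\sigma\varepsilon)$. Set
$$C_0=1+54e^8,\qquad m=\lfloor(\Lambda/(2C_0))^{1/3}\rfloor.$$
By taking $\Lambda_0$ large, we may assume that $\alpha\ge1/2$ and that $m$ exceeds any given absolute constant.

**The tree.** Take a complete binary tree of depth $m$, and assign orthonormal vectors $b_w$ to its nodes. Replace each edge by a path of $m$ edges, called a *leg*. The resulting tree has $N\ge2^m$ vertices and depth $m^2$.

Suppose vertex $i$ has depth $n$ and lies $t\in\{0,\dots,m\}$ steps down the leg from $w$ to $w'$. Define
$$U_i=3m\Big(1+\frac4{m^2}\Big)^{m^2-n}\Big(\cos\frac{\pi t}{2m}\,b_w+\sin\frac{\pi t}{2m}\,b_{w'}\Big).$$
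This is consistent at the ends of the legs, and $3m\le\|U_i\|\le3e^4m$. Let $S$ be the Gram matrix of these vectors.

Let $j$ be the parent of $i$, and put $\xi=\|U_i\|^2/m^2\ge9$. The angle between $U_i$ and $U_j$ is $\pi/(2m)$, and the ratio of their norms is $1+4/m^2$. Hence, uniformly in $i$ as $m\to\infty$,
$$S_{ij}-S_{ii}=\Big(4-\frac{\pi^2}8+o(1)\Big)\xi\ge2\xi,\qquad\|U_i-U_j\|^2=\Big(\frac{\pi^2}4+o(1)\Big)\xi\le3\xi.\tag{11}$$
The entries of $S$ are nonnegative. Each $b_w$ occurs in at most $3m$ vectors, so each row has at most $6m$ nonzero entries. The row sums are thus at most $54e^8m^3$.

**The diagonal.** Fix $i$ and a leg containing it. Let $F=\sum_jU_jU_j^\top$, summed over the other vertices of that leg and viewed on the plane they span. Norms along a leg agree up to a factor $1+O(1/m)$. By Riemann sums, uniformly in $i$,
$$\frac{F}{m\|U_i\|^2}\longrightarrow\begin{pmatrix}1/2&1/\pi\\1/\pi&1/2\end{pmatrix}\succ\frac16I.$$
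The coefficients $c_{ij}=U_j^\top F^{-1}U_i$ represent $U_i$, and $\sum_jc_{ij}^2=U_i^\top F^{-1}U_i\le6/m$.

Lemma A.3 gives $B_0=D+S$, with $1-6/m\le D_{ii}\le1$, whose inverse $A_0$ has unit diagonal. The row sums of $B_0$, and hence its norm, are at most $C_0m^3$.

**The memories.** Define
$$A=\sigma^{-1}A_0+(1-\sigma^{-1})\mathbf 1\mathbf 1^\top,\qquad G=(A-\varepsilon I)/\alpha.$$
Then $A$ has unit diagonal and $A\succeq(\sigma C_0m^3)^{-1}I\succeq2\varepsilon I$. So $G$ is the Gram matrix of $N$ linearly independent unit vectors, and their gate operator is $A$.

The Sherman–Morrison formula gives $B=\sigma(B_0-E)$, where
$$E=\frac{(\sigma-1)B_0\mathbf 1\mathbf 1^\top B_0}{1+(\sigma-1)\mathbf 1^\top B_0\mathbf 1}\succeq0.$$
Since $\mathbf 1^\top B_0\mathbf 1\ge N/2$, the entries of $E$ lie between $0$ and $2C_0^2m^6/N\le1$. Also, for $i\ne j$,
$$1-G_{ij}\le\frac{1-A_{ij}}\alpha=\frac{1-(A_0)_{ij}}{\alpha\sigma}\le\frac4\sigma\le4\lambda^2\sigma.$$

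**Erasure.** For a child $i$ with parent $j$, these bounds and (11) give
$$-\Delta_{ij}\ge\lambda^2\sigma(2\xi-6),\qquad\Delta_{ij}+\Delta_{ji}\le\lambda^2\sigma(3\xi+10).$$
For $\xi\ge9$ we have $4(2\xi-6)\ge3\xi+10$. Every vertex other than the root is therefore strongly erased, and $N\ge2^m\ge\exp(c\Lambda^{1/3})$.

Finally, if $\lambda\ge1$, then $A=A_0$. The matrix $D^{-1}-A_0$ is positive semidefinite with diagonal entries at most $12/m$. Hence $|G_{ij}|\le24/m$ for $i\ne j$. ∎

### A.5 Proof of Theorem 3.5

Write $Z=YD^{-1}$, where $Y$ has independent $\mathcal N(0,1/d)$ entries and $D$ is the diagonal matrix of its column norms. With probability tending to one,
$$\|D-I\|=O\big(\sqrt{\ln N/d}\big)=o(1).$$

**(i)** The subspace $\ker Y$ is uniformly distributed and has dimension $k$. We may therefore realize it as the column space of a standard Gaussian $N\times k$ matrix $\Gamma$, with rows $\gamma_i$. Since $\ker G=D\ker Y$,
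$$P_{\min}=D\Gamma(\Gamma^\top D^2\Gamma)^{-1}\Gamma^\top D.$$
Here $k=O(\ln N)$. By Gaussian concentration, with probability tending to one, both $\|D-I\|$ and $\|\Gamma^\top\Gamma/N-I\|$ are at most $N^{-1/3}$, and $\max_i\|\gamma_i\|^2=O(\ln N)$. Hence, uniformly in $i$ and $j$,
$$N(P_{\min})_{ij}=\langle\gamma_i,\gamma_j\rangle+o(1).$$

Given $\gamma_1$, the variables $\langle\gamma_1,\gamma_j\rangle/\|\gamma_1\|$ for $j\ne1$ are independent standard normals. Their maximum is $\sqrt{2\ln N}+O_P(1)$. Also $\|\gamma_1\|\le\sqrt k+O_P(1)$ and $1/\|\gamma_1\|=O_P(1)$. Consequently
$$\max_{j\ne1}\langle\gamma_1,\gamma_j\rangle-\|\gamma_1\|^2\to\infty$$
in probability. Memory $1$ thus satisfies (3) with probability tending to one. Exchangeability and Markov's inequality prove (i).

**(ii) Reduction to projectors.** Let $B'=(\varepsilon I+\alpha Y^\top Y)^{-1}$. We have $B=D(\varepsilon D^2+\alpha Y^\top Y)^{-1}D$, and the middle factor lies between $(1-o(1))B'$ and $(1+o(1))B'$. So, uniformly in $i$, $j$ and $\alpha$,
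$$|B_{ij}-B'_{ij}|\le o(1)\sqrt{B'_{ii}B'_{jj}}.\tag{12}$$

Diagonalize $Y^\top Y$ by a Haar orthogonal matrix $O$, with the eigenvalues in increasing order. Let $P^{(n)}$ project onto the first $n$ columns of $O$. The first $k$ eigenvalues vanish, so for every $\alpha$ the matrix $B'$ is a nonnegative combination of $P^{(k)},\dots,P^{(N)}$.

Fix a small $\theta>0$. For a $2\times2$ matrix $Q$, put $L_\theta(Q)=Q_{11}-Q_{12}-\theta\operatorname{tr}Q$. Call the ordered pair $(i,j)$ *good* if $L_\theta\ge0$ on the $(i,j)$ principal block of every $P^{(n)}$ with $n\ge k$, and *bad* otherwise. For a good pair,
$$B'_{ii}-B'_{ij}\ge\theta(B'_{ii}+B'_{jj}).$$
By (12), this gives $\Delta_{ij}>0$ for all $\alpha$ and $\lambda$.

**One pair.** Realize rows $i,j$ of $O$ as the Gram–Schmidt orthonormalization of independent standard Gaussian vectors $g,g'\in\mathbb R^N$. Put
$$Q_n=\sum_{l\le n}(g_l,g_l')^\top(g_l,g_l').$$
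The block of $P^{(n)}$ is $V^\top Q_nV$, where $V$ is upper triangular with positive diagonal and $V^\top Q_NV=I$. Outside an event of probability $O(e^{-c_\theta N})$, the matrix $\sqrt NV$ is so close to $I$ that, for all $n$,
$$L_\theta(NV^\top Q_nV)\ge L_{2\theta}(Q_n),\qquad(Q_n)_{11}\ge(1-\theta)NP^{(n)}_{ii}.$$
Define
$$\varphi(t,\theta)=\mathbb E\exp\big(g_1g_1'-tg_1^2+2\theta(g_1^2+g_1'^2)\big).$$
For fixed $t>0$, this Gaussian integral is finite for small $\theta$ and tends to $(2t)^{-1/2}$ as $\theta\to0$.

**All memories.** Markov's inequality for $e^{-L_{2\theta}(Q_n)}$ gives
$$\Pr\big((i,j)\text{ bad}\big)\le\sum_{n\ge k}\varphi(1,\theta)^n+O(e^{-c_\theta N}).$$
If $k\ge(4+\delta)\log_2N$ and $\theta$ is small enough, this is $o(N^{-2})$. All pairs are then good with probability tending to one.

**Most memories.** Let $\mathcal E_i$ be the event that $NP^{(n)}_{ii}\ge(1-\theta)n$ for all $n\ge k$. Since $k\to\infty$, the strong law of large numbers gives $\Pr(\mathcal E_i)\to1$. Markov's inequality for $e^{-L_{2\theta}(Q_n)+(Q_n)_{11}/2}$ gives
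$$\Pr\big(\mathcal E_i,\ (i,j)\text{ bad}\big)\le\sum_{n\ge k}\big(e^{-1/2+\theta}\varphi(\tfrac12,\theta)\big)^n+O(e^{-c_\theta N}).$$
If $k\ge(2+\delta)\ln N$ and $\theta$ is small enough, this is $o(N^{-1})$. Summing over $j$ shows that the expected number of indices $i$ with a bad pair $(i,j)$ is $o(N)$. Markov's inequality finishes the proof. ∎

### A.6 Proof of Proposition 4.1

**(i)** The matrix $P=\varepsilon B$ satisfies $0\prec P\preceq I$ and $P_{ii}=1-\ell_i$. If $\Delta_{ij}\le0$, then $P_{ij}\ge P_{ii}$, so
$$2P_{ii}^2\le(P^2)_{ii}\le P_{ii}.$$
Hence $\ell_i\ge1/2$. The matrix $I-P$ has rank at most $d$ and all its eigenvalues are below $1$, so $\sum_i\ell_i<d$.

**(ii)** By (2), the input $u^\circ$ adds $-\frac12\lambda^2B_{kk}$ to logit $k$. At $p=e_i$, the gap between memories $i$ and $j$ becomes
$$\Delta_{ij}-\tfrac12\lambda^2(B_{ii}-B_{jj})=\tfrac12(e_i-e_j)^\top K(e_i-e_j)>0.$$
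The proof of Proposition 3.2(i) now applies to every $i$. ∎
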